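# Influence Maximization by Local Ranking: The Optimal Depth of an N-Family

Claude

*Autonomous unpublished manuscript*

## Abstract

Can each user of a network compute a score from its own surroundings, so that the $k$ best-scoring users form a near-optimal seed set? This paper answers the question for the maximum influence arborescence (MIA) model, given a bound $\Delta$ on the number of nodes that influence, or are influenced by, any one node.

For every fixed $\epsilon>0$, there is a randomized score whose top $k$ nodes have expected spread at least $(1-1/e-\epsilon)$ times the optimum, for every $k$. It depends only on the node's $N$-Family, with $N=O_\epsilon(\log\Delta/\log\log\Delta)$. This depth is optimal: unconditionally, no score of depth $o(\log\Delta/\log\log\Delta)$ achieves any constant ratio.

Such a family can have quasi-polynomial size in $\Delta$, yet the score reads only $\Delta^{O_\epsilon(1)}$ of its nodes. If updates are independent of the algorithm's random choices, the whole ranking is repaired in expected time $\Delta^{O_\epsilon(1)}\log n$ after each one, and it equals the ranking computed from scratch.

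## 1 Introduction

Influence maximization asks for $k$ seed users whose expected influence spread is largest [2]. The standard solution, Greedy, repeatedly adds the user of largest marginal gain. When the network evolves, one would like to repair its answer near the change and leave the rest alone.

Yalavarthi and Khan [1] pursue this idea in the MIA model [3]. The *family* of a node consists of the nodes that it influences or is influenced by. Their N-Family method follows an update through families, families of families, and so on, until Greedy's new answer can be recovered. The number of infection levels can grow with $k$. Their faster heuristic stops after two levels and has no guarantee.

A small example shows that exact Greedy cannot be made local. Let $a_1,\dots,a_{2k}$ be users, where $a_i$ has edges to $z_{i-1}$ and $z_i$ of probability $p_i$, and $0.95>p_1>\dots>p_{2k}>0.9$. Every family has at most three nodes. Greedy selects $a_1,a_3,\dots,a_{2k-1}$. After the edge $a_1z_0$ is deleted, it selects $a_2,a_4,\dots,a_{2k}$.

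At the other extreme, ranking users by individual influence [4] is perfectly local, but it ignores overlap. Two questions lie between these extremes.

- How deep must a score look for its top $k$ nodes to be as good as Greedy's guarantee?
- How many nodes must it read, and how many scores can one update affect?

**Depth.** If families have at most $\Delta$ nodes, the answer is $\Theta(\log\Delta/\log\log\Delta)$. It is the same for every constant ratio below $1-1/e$, and it does not depend on $k$ or on the size of the network.

**Affected region.** Polynomially many nodes in $\Delta$ suffice in both directions. Each score reads that many nodes, and each node is read by that many scores in expectation.

**Contributions.** All bounds are for fixed $\epsilon$ and a known bound $\Delta$.

- Theorem 1 gives a ranking with expected ratio $1-1/e-\epsilon$ for every $k$, optimal depth, and polynomial local work. It also bounds the cost of each oblivious update.
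- Theorem 2 gives the matching lower bound on depth. It allows unlimited computation, shared randomness, and knowledge of $k$.
- Section 5 extends the ranking to maximum coverage. Its locality bounds, but not its time bounds, also extend to the independent cascade (IC) and linear threshold (LT) models with a deadline.

| Ranking | Ratio | Depth |
|---|---|---|
| Greedy order | $1-1/e$ | unbounded, even for $\Delta=3$ |
| Any shallow ranking (Theorem 2) | $o(1)$ | $o(\log\Delta/\log\log\Delta)$ |
| Theorem 1 | $1-1/e-\epsilon$ | $O_\epsilon(\log\Delta/\log\log\Delta)$ |

The results are asymptotic. The constants are large, and no practical speed-up is claimed.

## 2 Related Work

Kempe et al. [2] proved Greedy's guarantee, and Chen et al. [3] introduced MIA. A ratio above $1-1/e$ is NP-hard to achieve already for maximum coverage [5]. Static influence maximization now takes nearly linear time for every budget [6, 7].

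Without a locality assumption, Peng [8] gave SETH-based lower bounds for fully dynamic IC. Dynamic greedy covering has efficient amortized algorithms [9, 10]. Their solutions depend on the update history, and they do not let a node determine its status from its neighborhood. Theorem 1 does not aim to improve their amortized times.

Orderings that are near-optimal for every prefix were computed in parallel by Chierichetti et al. [11] and Blelloch et al. [12], with depth polylogarithmic in the whole instance. I use their outline of decreasing thresholds. For general submodular functions, $O_\epsilon(\log n)$ adaptive rounds suffice [13].

Distributed algorithms solve packing and covering programs with 0–1 coefficients in $O_\epsilon(\log^2\Delta)$ rounds [14]. The bound $O(\log\Delta/\log\log\Delta)$ is known for vertex cover [15] and for hypergraphs of constant rank [16]. The idea of either multiplying a variable by a large factor or making measurable progress comes from this line of work. Here sets are large and overlap partially, and log-convexity of marginal gains supplies the progress. Theorem 2 is built on the cluster trees of Kuhn, Moscibroda and Wattenhofer [17].

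Direct simulation of a distributed algorithm [18] reads an entire neighborhood. Kapralov et al. [19] avoid this for matching by sampling neighbors and evaluating them lazily, an idea I also use. Grunau et al. [20] obtain quasi-polynomial local computation for set cover. I know of no earlier $(1-1/e-\epsilon)$ rule for coverage or influence with either sublogarithmic depth or polynomially many reads.

## 3 Preliminaries

### 3.1 Influence Maximization in Static Graphs

The network is a directed graph $\mathcal G(V,E,P)$ with $n$ nodes and edge probabilities $P$.

**MIA model.** Influence travels only along maximum-probability paths, with ties broken consistently. Paths of probability below a threshold $\theta\in(0,1)$ are ignored. The remaining paths into $w$ form the arborescence $MIIA(w)$, and those out of $w$ form $MIOA(w)$.

Keep each edge of $MIIA(w)$ independently with its probability, and let $R_w\ni w$ be the set of nodes that still reach $w$. The spread of a seed set is
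$$\sigma(S)=\sum_{w}\Pr[R_w\cap S\ne\emptyset].$$
It is monotone and submodular. Write $MG(S,v)=\sigma(S\cup\{v\})-\sigma(S)$, and let $\mathrm{OPT}_k$ be the optimum for $1\le k\le n$ seeds.

**Families.** Let $F_1(v)$ be the node set of $MIIA(v)\cup MIOA(v)$, and let $F_{N+1}(v)=\bigcup_{u\in F_N(v)}F_1(u)$. The family relation is symmetric. Throughout, $|F_1(v)|\le\Delta$, where $\Delta\ge3$ is known. Hence $k\le\mathrm{OPT}_k\le k\Delta$.

**Fractional seeds.** Fix $S$. Put $\mu(R)=\sum_w\Pr[R_w=R]$ if $R\cap S=\emptyset$, and $\mu(R)=0$ otherwise. For $x\in\mathbb R_{\ge0}^V$, write $x(R)=\sum_{u\in R}x_u$ and $|x|=x(V)$. The standard Poisson relaxation and its derivatives are
$$\Phi(x)=\sum_R\mu(R)\bigl(1-e^{-x(R)}\bigr),\qquad g_v(x)=\frac{\partial\Phi}{\partial x_v}=\sum_{R\ni v}\mu(R)e^{-x(R)}.$$

If $X$ contains each $u$ independently with probability $1-e^{-x_u}$, then
$$\mathbb E\,\sigma(S\cup X)=\sigma(S)+\Phi(x),\qquad \mathbb E\,MG(S\cup X,v)=g_v(x).\tag{1}$$

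The function $g_v$ is non-increasing, depends only on coordinates in $F_2(v)$, and is at most $\Delta e^{-x_v}$. As a sum of exponentials, it is log-convex.

It can also be evaluated in time $\Delta^{O(1)}$. Set $a_u=0$ on $S$ and $a_u=e^{-x_u}$ elsewhere. On $MIIA(w)$, the recursion
$$q(u)=a_u\prod_{u'\text{ child of }u}\bigl(1-P_{u'u}+P_{u'u}\,q(u')\bigr)$$
gives $q(w)=\mathbb E\prod_{u\in R_w}a_u$. Subtracting the value obtained with $a_v=0$ gives the contribution of $w$ to $g_v(x)$.

### 3.2 Local Rankings in Dynamic Graphs

The *record* of a node consists of its name, its $MIIA$ with edge probabilities, the node list of its $MIOA$, and an independent random tape.

**Definition 1.** A *ranking of depth $N$* gives each node $v$ a score determined by the records of $F_N(v)$ and by shared random bits. Ties are broken by name. It has *ratio* $\gamma$ if, for every admissible network and every $k$, the $k$ best nodes have expected spread at least $\gamma\,\mathrm{OPT}_k$.

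An *update* inserts or deletes a node or an edge, or changes one edge probability. Updates must respect the bound $\Delta$. They are *oblivious*, meaning independent of the random choices. Real arithmetic, including $\exp$ and $\ln$, and drawing a uniform real each take unit time.

**Problem 1.** Find a ranking of ratio $1-1/e-\epsilon$ with the least possible depth, and maintain it under updates.

## 4 Approximate Solution: MIA Model

Fix $\delta=\Theta(\epsilon)$ with $\delta\le\min\{\epsilon/14,1/100\}$ and $1/\delta$ an integer. Since $\Delta$ is only an upper bound, assume that it exceeds a sufficiently large constant depending on $\delta$. Set
$$K=\lceil\sqrt{\ln\Delta}\,\rceil,\qquad T=\lceil6\log_K\Delta\rceil,\qquad \eta=\ln^{-3}\Delta,\qquad L=\ln^8\Delta .$$
Thus $T=O(\log\Delta/\log\log\Delta)$. Proofs are in the Appendix.

### 4.1 Selecting the Seed Nodes

A *stage* receives a seed set $S$ and a threshold $\tau\in[\delta,\Delta]$. It adds seeds worth about $\tau$ each or more, until expected marginal gains fall to $\tau$.

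**Algorithm 1: Stage$(S,\tau)$.**

1. Every node with $MG(S,v)\ge\tau$ *participates*, starting from $x_v=\delta/\Delta$ and $h_v=\Delta$. Other nodes keep $x_v=0$.
2. In rounds $t=1,\dots,T$, the participants perform two synchronous steps.
   - *Step $2t-1$.* Node $v$ obtains an estimate $a_v$ of $g_v(x)$. If $a_v<h_v/(2K)$, it *pauses* and sets $h_v\leftarrow\max\{h_v/K,\tau\}$. Otherwise it is *active* in this round if $a_v\ge(1-\delta)\tau$.
   - *Step $2t$.* Let $z_u=Kx_u$ for active $u$, and $z_u=x_u$ otherwise. An active node $v$ obtains an estimate $b_v$ of
   $$\bar g_v=\int_0^1g_v\bigl(x+\lambda(z-x)\bigr)\,d\lambda .$$
   If $b_v\ge(1-2\delta)\tau$, it multiplies $x_v$ by $K$ (a *fast* round). Otherwise it multiplies $x_v$ by $1+\delta$ (a *slow* round).
3. Let $x^t$ be the vector after round $t$, and let $c_v=\int g_v\,dx_v$ along the polygonal path $0,x^0,\dots,x^T$. Node $v$ computes the lower Riemann sum of $c_v$, with $\lceil\Delta^2\rceil$ equal intervals per segment. It *passes* if this sum is at least $(1-5\delta)\tau x_v^T$. Set $x_v^*=x_v^T$ if it passes, and $x^*_v=0$ otherwise.
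4. Each $v$ runs a Poisson process of rate $x_v^*$ on $[0,1]$. List all arrivals in time order, and add the arriving nodes to $S$.

Call a node *accurate* if each of its estimates has error at most $\eta h_v$, for the value of $h_v$ when the estimate is made.

**Lemma 1.** *Every accurate node passes and has $g_v(x^T)\le\tau$. Whether or not any node is accurate,*
$$\Phi(x^*)\ge(1-5\delta)\,\tau\,|x^*|.\tag{2}$$

A node grows slowly only when fast growth around it would push its gain below the threshold. By log-convexity, slow growth then covers a $\delta/K$ fraction of that distance on a logarithmic scale. So slow rounds are few.

**Algorithm 2: Ranking.**

1. Use the *levels* $\tau_i=\Delta(1-\delta)^i$, for all $i\ge0$ with $\tau_i\ge\delta$. Cut them into *blocks* of $\delta^{-3}$ consecutive levels, with a uniformly random shared offset. The two end blocks may be shorter.
2. Each block starts independently from $S=\emptyset$. It visits its thresholds in decreasing order and runs $\delta^{-2}$ stages at each.
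3. Concatenate all arrival lists by level, then stage, then time. The score of a node is the triple (level, stage, time) of its first entry, with earlier being better. Nodes with no entry come last.

Restarting the blocks keeps every chain of dependent stages to length at most $\delta^{-5}$.

### 4.2 Finding Affected Regions

Exact computation of $g_v$ would consult up to $\Delta^2$ nodes at every step. The following estimator consults few nodes about recent rounds, and more nodes about early rounds, which are cheaper to simulate.

A *call* $(u,i)$ computes the decisions of $u$ through step $i$. It reads the records of $F_4(u)$ and their membership in $S$, which determine $x^0$ on $F_2(u)$. If $u$ participates and $i\ge1$, it then calls $(u,i-1)$ and performs step $i$. Every step uses its own part of the tape, so repeated calls agree.

**Algorithm 3: An estimate by $v$ in round $t$.**

1. Draw $M_v=\lceil L\Delta/h_v\rceil$ independent *tests*. Each picks every $w\in MIOA(v)$ with probability $1/\Delta$, and nothing with the remaining probability. It samples $R=R_w$, and is kept only if $v\in R$ and $R\cap S=\emptyset$.
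2. In each kept test, every $u\in R$ receives a unit-rate Poisson process of *marks* on $(0,\infty)$. The test *survives* a vector $y$ if no $u\in R$ has a mark in $(0,y_u]$. Remove the tests that do not survive $x^0$.
3. For $s=1,\dots,t-1$, perform *sieve $s$*:
   - A *threat* is a mark of some $u$ in $(x_u^{s-1},K^{t-s+1}x_u^{s-1}]$. Put $C_s=6LK^{t-s+1}$.
   - If more than $C_s$ tests remain, or some remaining test has more than $C_s$ threats, abort and return $0$.
   - Otherwise call $(u,2s)$ for the owner $u$ of each threat, and remove the tests that do not survive $x^s$.
4. When estimating $\bar g_v$, also perform sieve $t$. It calls $(u,2t-1)$ to learn $z_u$, and checks survival of $x^{t-1}+\lambda(z-x^{t-1})$. Each test uses an independent uniform $\lambda\in[0,1]$.
5. Return $\Delta/M_v$ times the number of remaining tests.

Since $x^{s-1}\le x^s\le Kx^{s-1}$, each threat of a later sieve was a threat of the preceding one. Thus the values needed to identify threats are always known. Marks need only be generated until the first cap is exceeded. If no abort occurs, the returned value equals an unbiased sample mean.

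**Lemma 2.** *Each node is accurate with probability at least $1-\Delta^{-3}$.*

**Lemma 3.** *The first arrival of $v$ in a stage, if any, can be computed in worst-case time $\Delta^{O(1)}$. The computation reads records and memberships in $S$ only within $F_{4T+6}(v)$.*

Each step multiplies the work by $\operatorname{polylog}\Delta$, and $(\operatorname{polylog}\Delta)^{T}=\Delta^{O(1)}$. The sublogarithmic depth is therefore also what makes the work polynomial.

Updating requires a bound in the opposite direction, and it must hold for every node, including hubs.

**Lemma 4.** *Fix the network, $S$, $\tau$, and a node $o$. The expected number of nodes whose computation in Lemma 3 reads $o$ is $\Delta^{O(1)}$.*

The reason is that calls are dominated by steps of a Markov chain with stationary measure $x_vg_v(x)$. Under this measure, a bound on outgoing calls also bounds incoming calls. The exponents in Lemmas 3 and 4 are absolute constants.

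### 4.3 Updating the Seed Nodes

Keep the scores in a balanced search tree. With each record, store the list of nodes whose score computation read it. After an update, recompute the changed records, and then the scores on their lists. Every other score computation would run exactly as before. For a batch of updates, take the union of the lists.

### 4.4 Theoretical Performance Guarantee

**Theorem 1.** *Fix $\epsilon>0$. On MIA networks whose families have at most $\Delta$ nodes, with $\Delta$ known, Algorithm 2 has the following properties.*

1. *Its ratio is at least $1-1/e-\epsilon$.*
2. *Its depth is $O_\epsilon(\log\Delta/\log\log\Delta)$.*
3. *Any one score can be computed from the records in worst-case time $\Delta^{O_\epsilon(1)}$.*
4. *Each update of an oblivious sequence causes $\Delta^{O_\epsilon(1)}$ scores to be recomputed in expectation, and takes expected time $\Delta^{O_\epsilon(1)}\log n$. The result equals the ranking computed from scratch with the same random choices.*

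*For $\Delta$ sufficiently large in terms of $\epsilon$, the constants hidden by $O_\epsilon$ are $O(\epsilon^{-5})$.*

## 5 Extensions: Coverage, IC and LT Models

The analysis uses the representation $\sigma(S)=\sum_w\Pr[R_w\cap S\ne\emptyset]$ and the bound $\mathrm{OPT}_k\ge k$. Arborescences matter only for running time.

**Maximum coverage.** Treat both sets and elements as nodes, and let $R_w$ be the collection of sets containing element $w$. If $\mathrm{OPT}_k<k$, apply the analysis with budget $\mathrm{OPT}_k$, which has the same optimum. So parts 1–3 of Theorem 1 hold for unweighted set systems with set sizes and frequencies below $\Delta$. Part 4 holds for insertions and deletions of sets or elements.

**IC and LT with a deadline.** Let $R_w$ consist of the nodes that reach $w$ within the deadline in the live-edge graph [2]. Families are then in- and out-neighborhoods of bounded hop distance, and a record describes the law of $R_w$. If these families have at most $\Delta$ nodes, the bounds on ratio, depth, records read and scores recomputed all carry over. I do not claim the time bounds, because line 3 of Algorithm 1 evaluates $g_v$ exactly.

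Without a deadline, one still obtains a parallel algorithm.

**Corollary 1.** *Given a value oracle for an IC or LT spread function, an ordering of expected ratio $1-1/e-\epsilon$ for every $k$ can be found with polynomially many queries in $O_\epsilon(\log n/\log\log n)$ adaptive rounds, for fixed $\epsilon$.*

*Proof.* Take $\Delta=n$, or a large constant if $n$ is small. By (1), each estimate can be an average of $\Delta^3$ sampled marginal gains, all queried in one round. By Hoeffding's inequality, all nodes are accurate in all stages except with probability $o(1)$. In that case everyone passes, so line 3 can be omitted. Run the blocks in parallel, and start from $\epsilon/2$. ∎

## 6 Lower Bound

**Theorem 2.** *For every $\gamma>0$ there is $c>0$ such that the following holds for all sufficiently large $\Delta$ and every $\theta\in(0,1)$. Any ranking of ratio $\gamma$ on MIA networks with families of size at most $\Delta$ has depth at least $c\log\Delta/\log\log\Delta$. This holds even if scores may depend on $n$ and $k$.*

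The graphs of [17] contain a large matching whose edges look like edges at high-degree hubs. Viewed as a two-element set, a hub edge still covers one useful element, so these graphs alone lose only a factor of two. An $r$-fold product increases the loss to $\Omega(2^r)$.

The theorem concerns scores determined by the current network. It does not apply to methods that use the update history or rescore after each globally chosen seed.

## 7 Conclusions

With bounded families, influence maximization reduces to sorting users by a local randomized score. The necessary and sufficient depth is $\Theta(\log\Delta/\log\log\Delta)$, and only polynomially many nodes within that depth need to be read. The best exponent of this polynomial remains open, as does a polynomial update bound for such a ranking against adaptive updates.

## Appendix

### A. Proof of Lemma 1

A non-participant passes trivially and has $g_v<\tau$. Let $v$ be an accurate participant.

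**Relative errors.** The bound $g_v(x)\le h_v$ always holds. It holds initially, and a pause implies $g_v\le h_v/(2K)+\eta h_v\le h_v/K$.

If $v$ does not pause, then $g_v\ge h_v/(3K)$, so $a_v$ has relative error at most $\delta$. In such a round,
$$\text{active}\Rightarrow g_v(x)\ge(1-2\delta)\tau,\qquad \text{inactive}\Rightarrow g_v(x)\le\tau.\tag{3}$$

For active $v$, we have $g_v(x)\ge1/\Delta$ and $g_v(0)\le\Delta$. Log-convexity along the ray through $x$ gives
$$g_v\bigl(x+\lambda(z-x)\bigr)\ge g_v\bigl((1+\lambda K)x\bigr)\ge g_v(x)\Bigl(\frac{g_v(x)}{g_v(0)}\Bigr)^{\lambda K}\ge g_v(x)\,\Delta^{-2\lambda K}.$$
Integrating gives $\bar g_v\ge g_v(x)/(3K\ln\Delta)\ge h_v/(9K^2\ln\Delta)\ge\eta h_v/\delta$. So $b_v$ also has relative error at most $\delta$, and
$$\text{fast}\Rightarrow\bar g_v\ge(1-3\delta)\tau,\qquad\text{slow}\Rightarrow g_v(z)\le\bar g_v\le(1-\delta)\tau.\tag{4}$$

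**Termination.** Suppose $g_v(x^T)>\tau$. Then $g_v>\tau$ throughout, and by (3) each round is a pause, fast, or slow.

- Since $h_v\ge g_v>\tau$ throughout, there are at most $\log_K(\Delta/\tau)\le2\log_K\Delta$ pauses.
- Since $\tau<\Delta e^{-x_v}$, we have $x_v\le2\ln\Delta$. Starting from $\delta/\Delta$, there are at most $2\log_K\Delta$ fast rounds.
- Consider $D=\ln\bigl(g_v/((1-\delta)\tau)\bigr)$, which is non-increasing and lies in $[\delta,2\ln\Delta]$. Every active node grows by at least $1+\delta$, so the next vector dominates $x+(\delta/K)(z-x)$. By log-convexity and (4), a slow round multiplies $D$ by at most $1-\delta/K$. So there are at most $(K/\delta)\ln(2\ln\Delta/\delta)\le\log_K\Delta$ slow rounds.

The total is less than $T$, a contradiction.

**Passing.** We bound the average of $g_v$ on each segment where $x_v$ grows.

- On the first segment, $x(R)\le\delta$ for every relevant $R$, so $g_v\ge e^{-\delta}\tau$.
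- In a fast round, the next vector is at most $z$. So the average is at least $\bar g_v\ge(1-3\delta)\tau$.
- In a slow round followed later by an active round, monotonicity and (3) give $g_v\ge(1-2\delta)\tau$.

At most one slow round remains, and it adds at most $\delta x_v^T$. Hence $c_v\ge(1-4\delta)\tau x_v^T$.

The integrand is monotone and lies in $[0,\Delta]$, so the Riemann sum loses at most $x_v^T/\Delta\le\delta\tau x_v^T$. Thus $v$ passes.

**Inequality (2).** Follow the same path with the coordinates of failing nodes set to zero. This can only increase each $g_v$. Therefore
$$\Phi(x^*)\ge\sum_{v\text{ passes}}c_v\ge(1-5\delta)\tau|x^*|.\qquad∎$$

### B. Proof of Lemmas 2 and 3

**Lemma 2.** Consider an estimate by $v$ in round $t$. Condition on all earlier steps, and suppose $v$ has been accurate so far. All vectors used by the estimate are now fixed, and its tests are fresh.

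Ignore aborts at first. The true value is at most $h_v$, and $M_vh_v/\Delta\in[L,2L]$. By the Chernoff bound, the error exceeds $\eta h_v$ with probability at most $2e^{-\eta^2L/3}=2e^{-(\ln^2\Delta)/3}$.

For aborts, recall that a binomial or Poisson variable with mean at most $C/6$ exceeds $C$ with probability at most $2^{-C}$.

The bound $h_v$ falls by a factor of at most $K$ per round, so $g_v(x^{s-1})\le K^{t-s}h_v$. The expected number of tests surviving $x^{s-1}$ is therefore at most $2LK^{t-s}\le C_s/6$.

A test with $x^{s-1}(R)>L$ survives with probability at most $e^{-L}$. For any other test, the number of threats is Poisson with mean at most $LK^{t-s+1}=C_s/6$.

A union bound over the $\Delta^{O(1)}$ tests, sieves and estimates proves the lemma. ∎

**Lemma 3.** Put $\Gamma=(6LK)^4$. Suppose sieve $s$ of step $i$, in round $t$, calls step $j$. Then $j<i$, step $j$ belongs to round $s$, and $t-s+1\le2(i-j)$. The sieve makes at most $C_s^2\le\Gamma^{i-j}$ calls.

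Let $W_i$ be the largest size of the recursion tree of a call to step $i$. Then $W_0=1$ and
$$W_i\le1+W_{i-1}+\sum_{j<i}\Gamma^{i-j}W_j .$$
By induction, $W_i\le(4\Gamma)^i$. Since $\ln\Gamma=O(\ln K)$, we get $W_{2T}=\Delta^{O(1)}$.

Each call does $\Delta^{O(1)}$ work of its own, and each recursive call moves at most two family steps. Finally, lines 3–4 of Algorithm 1 at $v$ need only the calls $(u,2T)$ for $u\in F_2(v)$. The total distance is at most $2+4T+4$. ∎

### C. Proof of Lemma 4

Let $J_i$ be the set of participants $v$ whose call $(v,i)$ reads $o$, directly or recursively. It is determined by the randomness of steps up to $i$. Step 1 has no sieve, so $J_1\subseteq F_4(o)$. For $i\ge2$, a node enters $J_i\setminus J_{i-1}$ only if its step-$i$ estimate calls some $(u,j)$ with $1\le j<i$ and $u\in J_j$.

For a step $j$ in round $s$, let $x=x^{s-1}$. For participants $u$ and $v$, define
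$$\pi_j(v)=x_vg_v(x),\qquad Q_j(v,u)=\sum_{R\ni u,v}\frac{\mu(R)e^{-x(R)}}{g_v(x)}\cdot\frac{x_u}{x(R)} .$$
Summing over $v\in R$ first shows that
$$\sum_v\pi_j(v)Q_j(v,u)=\pi_j(u).\tag{5}$$
Also $\pi_i(v)\le K^{i-j}\pi_j(v)$ for $i\ge j$, because $g_v$ does not increase.

Condition on all steps before $i$, and consider the sieve of $(v,i)$ that calls step $j$.

- Given which tests survive $x$, their sets are independent with law $\mu(R)e^{-x(R)}/g_v(x)$ on $R\ni v$.
- Given also a test's set and its number of threats, each threat belongs to $u$ with probability $x_u/x(R)$.
- Calls are made only if there are at most $C_s$ survivors, each with at most $C_s$ threats.

Earlier aborts can only remove calls. So the expected number of calls by this sieve to $(u,j)$ is at most $\Gamma^{i-j}Q_j(v,u)$.

Let $\Psi_i=\mathbb E\sum_{v\in J_i}\pi_i(v)$. Then $\Psi_1\le\Delta^4$, and (5) gives
$$\Psi_i\le K\Psi_{i-1}+\sum_{1\le j<i}(K\Gamma)^{i-j}\Psi_j .$$
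Hence $\Psi_i\le\Delta^4(4K\Gamma)^i=\Delta^{O(1)}$ for all $i\le2T$.

It remains to remove the weights. Every estimate uses at most $M=2L\Delta/\delta$ tests. Ignoring the caps, the expected number of sieve calls to $(u,j)$ made at step $i$, summed over all callers, is at most
$$\sum_v M\sum_{R\ni u,v}\frac{\mu(R)}{\Delta}\,e^{-x(R)}K^Tx_u\le MK^T\pi_j(u).$$
Therefore $\mathbb E|J_{2T}|\le\Delta^4+2TMK^T\sum_j\Psi_j=\Delta^{O(1)}$.

The full computation at $v$ reads $o$ only if $F_2(v)$ meets $J_{2T}\cup F_4(o)$. This costs one more factor of $\Delta^2$. ∎

### D. Proof of the Performance Guarantee (Theorem 1)

**Parts 2–4.** A stage obtains membership in $S$ by evaluating the earlier stages of its block. There are $O(\log\Delta)$ blocks, each with at most $\delta^{-5}$ stages. Composing Lemma 3 gives depth $O(\delta^{-5}T)$ and time $\Delta^{O(\delta^{-5})}$.

Fix a record $o$ and a block. Let $D_j$ be the set of nodes whose computation through stage $j$ reads that record. A node belongs to $D_j$ only if its stage-$j$ computation reads a node of $D_{j-1}\cup\{o\}$. Conditioning on the earlier stages and applying Lemma 4 gives
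$$\mathbb E|D_j|\le\Delta^{O(1)}\bigl(1+\mathbb E|D_{j-1}|\bigr).$$
So each record is read by $\Delta^{O(\delta^{-5})}$ scores in expectation.

An update changes only records in the old or new families of the updated node or of the edge's endpoints. These $O(\Delta)$ records do not depend on the tapes. Truncated Dijkstra searches, on adjacency lists sorted by probability, recompute them in time $\Delta^{O(1)}\log n$. Adjacency entries of a deleted node are removed with its edges; for a node update, reading or unlinking its incident edges is charged to those edges, as separate edge updates. Part 4 follows.

**Part 1.** The number of arrivals in a stage is random. The next lemma handles this even for small $k$.

**Lemma 5.** *Fix $S$ and $x^*$. Let $0<\kappa<1$ and $\alpha=1/(1-\kappa)$, and let the real number $d$ satisfy $\Phi(x^*)\ge\kappa d|x^*|$. For an integer $b\ge1$, let $Y$ be the minimum of $b$ and the number of arrivals. Let $G$ be the gain of the first $Y$ arrivals. Then*
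$$\mathbb E[(d-G)\alpha^Y]\le d.$$

*Proof.* The claim is immediate if $d\le0$ or $x^*=0$. Otherwise, the arrivals are $Z\sim\mathrm{Poisson}(|x^*|)$ independent draws from $x^*/|x^*|$.

Let $m_i\ge0$ be the expected gain of the $i$th draw. It is non-increasing by submodularity, and $\sum_im_i\Pr[Z\ge i]=\Phi(x^*)$. Put $q_i=\Pr[Y\ge i]$ for $1\le i\le b$. Truncation can only increase the weighted average of the $m_i$, so
$$\sum_i m_iq_i\ge\kappa d\sum_i q_i .$$

The hazard rate $\Pr[Y=i]/q_i$ of a truncated Poisson variable is non-decreasing. Chebyshev's sum inequality therefore gives
$$A:=\mathbb E[\alpha^Y\mid Y\ge1]\ \ge\ \frac{\sum_i q_i\alpha^i}{\sum_i q_i}.$$
Since $\mathbb E[\alpha^Y\mid Y\ge i]\ge A$ for all $i$,
$$\mathbb E[G\alpha^Y]\ge A\sum_im_iq_i\ge\kappa d\sum_iq_i\alpha^i=d\,\mathbb E[\alpha^Y-1].\qquad∎$$

Fix $k$ and an optimal set $O$. Write $\mathrm{OPT}=\mathrm{OPT}_k$ and $\tau^*=\mathrm{OPT}/k\in[1,\Delta]$. The $k$ best nodes include all nodes among the first $k$ entries of the concatenated list. It suffices to analyze those entries, counting repetitions against the budget.

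*The window.* Consider the levels with $\delta\tau^*\le\tau_i\le4\delta^{-4}\tau^*$. There are at most $\delta^{-2}$ of them, and the first is at least $\tau^*$. With probability at least $1-\delta$, they lie in one block. Fix such an offset, and call that block the *main block*.

*Earlier blocks use little budget.* Subadditivity gives $\Phi(x^*)\le\mathrm{OPT}\,(1+|x^*|/k)$. Combined with (2), this shows that $|x^*|\le4k\tau^*/\tau$ whenever $\tau\ge4\tau^*$.

Sum this over $\delta^{-2}$ stages per level and over all levels above the window. The expected number of entries before the main block is then at most $\delta k$. Let $j_0$ be that number, capped at $k$.

*Optimal nodes lose their gains.* Fix $v\in O$. In any stage, whatever the past, all nodes of $F_2(v)$ are accurate with probability at least $1/2$, by Lemma 2. In that case, Lemma 1 gives $g_v(x^*)\le\tau$.

By (1) and Markov's inequality, the stage ends with $MG(S,v)\le(1+\delta)\tau$ with probability at least $\delta/3$. Gains only decrease within a block. So a whole level fails to achieve this with probability at most $(1-\delta/3)^{\delta^{-2}}\le\delta^4$.

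Let $O'\subseteq O$ consist of the nodes that succeed at every window level. Each node is omitted with probability at most $\delta^2$. Expanding $\sigma(O)$ into marginal gains in a fixed order, submodularity gives $\mathbb E\,\sigma(O')\ge(1-\delta^2)\mathrm{OPT}$. Hence the event
$$\mathcal E=\{\sigma(O')\ge(1-\delta)\mathrm{OPT}\}$$
has probability at least $1-\delta$.

*The potential.* Put $\Lambda=(1-3\delta)\mathrm{OPT}$. Call a stage of the main block *regular* if it starts with $\Lambda-\sigma(S)\le(1+3\delta)k\tau$. Stages with $\tau\ge\tau^*$ are always regular.

On $\mathcal E$, all other window stages are regular too. Indeed, success at the preceding level gives
$$\sigma(O')-\sigma(S)\le\sum_{v\in O'}MG(S,v)\le k\,\frac{1+\delta}{1-\delta}\,\tau .$$
Similarly, on $\mathcal E$ the window ends with $\sigma(S)\ge\sigma(O')-2\delta\,\mathrm{OPT}\ge\Lambda$.

Let $j$ count all entries so far, capped at $k$. Let $d$ be $\Lambda$ minus the spread of the main block's entries within this budget. Stop when $j=k$, just before an irregular stage, or at the end of the window, whichever comes first.

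Take $\kappa=(1-8\delta)/k$. By (2), Lemma 5 applies to every stage before stopping, with $b=k-j$. So $d\alpha^j$ is a supermartingale. At the stopping time,
$$\mathbb E[d\alpha^{j-k}]\le\Lambda\,\mathbb E[\alpha^{j_0-k}]\le\Lambda\bigl(\alpha^{-k}+\mathbb E[j_0]/k\bigr)\le\Lambda\,(1/e+9\delta),$$
where the middle inequality uses convexity in $j_0$.

If $j=k$ or $d\le0$, then $d\le d\alpha^{j-k}$. On $\mathcal E$, one of these two conditions holds. Off $\mathcal E$, the difference $d-d\alpha^{j-k}$ is at most $\mathrm{OPT}$. The expected spread is therefore at least
$$\Lambda-\mathbb E\,d\ \ge\ \Lambda(1-1/e-9\delta)-\delta\,\mathrm{OPT}\ \ge\ (1-1/e-13\delta)\,\mathrm{OPT}.$$
The random offset loses at most another $\delta\,\mathrm{OPT}$. Since $14\delta\le\epsilon$, part 1 follows. ∎

### E. Proof of Theorem 2

Choose an integer $r\ge1$ with $8\cdot2^{-r}<\gamma$. For a ranking of depth $N$, put $D=N+4$ and $\beta=2r2^rD$.

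**The base graph.** This is a version of the cluster tree of [17]. A *type* is a word of length at most $D$ over $\{1,\dots,D\}$ in which no letter $a$ is immediately followed by $a+1$.

Type $\omega$ has $n_0\beta^{-|\omega|}$ vertices, where $n_0$ is a large power of $\beta$. Put a perfect matching inside each type. Join types $\omega$ and $\omega a$ by a biregular graph, with degree $\beta^a$ on the $\omega$ side and $\beta^{a+1}$ on the other.

Every finite graph has finite covering graphs of arbitrarily large girth. Let $H$ be one of girth greater than $2D+1$. It retains the types, their proportions, the degrees, and the perfect matching. Let $U$ be its vertex set, and let $U_0$ be the vertices of the empty type. Then
$$|U\setminus U_0|\le|U_0|\sum_{d\ge1}(D/\beta)^d\le(2D/\beta)|U|.$$

**Claim.** *All edges whose endpoints have types in $\{\emptyset,(1)\}$ have isomorphic neighborhoods of radius $D-1$.*

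Consider a vertex whose type $\omega$ has length less than $D$. Its neighbors fall into labelled groups, where group $\ell$ has $\beta^\ell$ members.

- Label $0$ leads to type $\omega$.
- If $\omega$ ends in $a$, label $a+1$ deletes that last letter.
- Every other label $\ell\in\{1,\dots,D\}$ appends $\ell$.

Call two types *$d$-close* if both have length at most $d$ and they can be written $\xi\zeta$ and $\xi'\zeta$, with all letters of $\xi$ and $\xi'$ at most $d$. The types $\emptyset$ and $(1)$ are $1$-close.

For $d<D$, two $d$-close types have the same labels, and following the same label gives $(d+1)$-close types. If $\zeta$ is nonempty, both undergo the same operation. If $\zeta$ is empty, both have labels $0,\dots,D$. A label at most $d+1$ then leaves all letters at most $d+1$, and a larger label is appended to both.

By downward induction on $d$, vertices of $d$-close types have the same color after $D-d$ rounds of color refinement, started from a constant coloring.

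Finally, the round-$j$ colors of adjacent vertices $u,v$ determine the depth-$j$ tree growing from $u$ away from $v$. To see this, remove one copy of $v$'s round-$(j-1)$ color from the multiset of neighbor colors of $u$, and use induction. Together with the girth bound, this proves the claim.

**The network.** Its nodes are the *points* of $U^r$ and the *boxes* $(e_1,\dots,e_r)\in E(H)^r$. Each box has an edge of probability $\max\{\theta,1/2\}$ to each of its $2^r$ corners in $e_1\times\dots\times e_r$. Every family has at most $\beta^{r(D+2)}$ nodes.

Set $k=(|U|/2)^r$. The boxes formed from the perfect matching partition the points, so $\mathrm{OPT}_k\ge|U|^r/2$. Assign node names by a uniformly random permutation. A ranking of ratio $\gamma$ retains its guarantee on average over names.

**Few boxes are useful.** Let each point be *owned* by the best-ranked box containing it. Call a box *split at $i$* if it owns two points that differ in coordinate $i$. Let $s_i(e)$ be the expected number of boxes that have $i$th edge $e$ and are split at $i$.

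Such a box owns a point over each endpoint of $e$. Since each point has one owner, every $u\in U$ satisfies
$$\sum_{e\ni u}s_i(e)\le|U|^{r-1}.\tag{6}$$

Whether a box is split depends only on records within $N+2$ family steps of it. In coordinate $i$, these records lie over the radius-$(D-1)$ neighborhood of $e_i$. Apply the isomorphism of the claim in that coordinate, and the identity in the others. Names and tapes are exchangeable, so $s_i(e)$ has the same value for all edges in the claim.

A vertex of type $(1)$ meets at least $\beta^2$ such edges. By (6), $s_i(e)\le|U|^{r-1}/\beta^2$ for every edge $e$ inside $U_0$.

A box that owns two points of $U_0^r$ is split at a coordinate whose edge lies inside $U_0$. There are fewer than $|U|$ such edges. So the expected number of these boxes is at most $r|U|^r/\beta^2$.

**Conclusion.** If a point is a corner of a top-$k$ box, its owner is also in the top $k$. The influenced nodes are thus among the following:

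- the $k$ seeds;
- the points outside $U_0^r$;
- one further point per selected box;
- the corners of boxes that own two points of $U_0^r$.

The expected spread is at most
$$2k+|U|^r\Bigl(\frac{2rD}{\beta}+\frac{r2^r}{\beta^2}\Bigr)\le4\cdot2^{-r}|U|^r<\gamma\,\mathrm{OPT}_k .$$

A ranking of ratio $\gamma$ can therefore exist only if this network violates the family bound. This requires $\Delta<\beta^{r(D+2)}=(N+4)^{O_\gamma(N+4)}$, which gives $N=\Omega_\gamma(\log\Delta/\log\log\Delta)$. ∎
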